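\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\coloneqq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Jacobian Regularisation Makes Infinitely Wide\\ Neural Networks Globally Robust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian regularisation is a standard defence against adversarial attacks. It constrains a neural network only at the training inputs, and it has been unclear why it should help anywhere else. In this paper, we prove that it does. We consider a multilayer perceptron (MLP) of any depth in the infinite-width limit, trained on polynomially many examples from $K$ clusters on the unit sphere of $\R^d$. The clusters have arbitrary shapes, random orientations and random labels. We show that the Lipschitz constant of the trained MLP on the entire sphere is polylogarithmic in $d$, which is optimal up to that factor. For deep MLPs with activations such as GeLU, we deduce that a constant number of examples per cluster gives small adversarial test error at radius $1/\mathrm{polylog}(d)$. We also prove that the regulariser is responsible for this. On Gaussian mixtures, the same MLP trained without it is accurate, but does no better than chance against perturbations of size $\mathrm{polylog}(d)/\min(\sqrt K,d^{1/4})$.
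\end{abstract}

\section{Introduction}

Penalising the input-output Jacobian of a network at the training inputs is an old idea \citep{drucker92}, and one of the simplest methods that improve adversarial robustness in practice \citep{jakubovitz18,hoffman19}. \citet{kim24} brought it within the scope of infinite-width analysis. They showed that a wide MLP under this \emph{robust training} converges to a kernel regressor built from the Neural Tangent Kernel (NTK) and its derivatives. They studied the robustness of that regressor only by experiment, and pointed out that the success of the method lacks a theoretical explanation.

Our goal is to give such an explanation. The difficulty is that the regulariser is local. A function can be flat at every training input and steep a short distance away, and several defences that suppress gradients have failed in this manner \citep{athalye18}. In high dimension, polynomially many balls of a small constant radius cover an exponentially small part of the input space. No covering argument can therefore turn small gradients at the data into a useful global bound.

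We show that, in the infinite-width limit, the local penalty nevertheless has a global effect. Our data consist of $K$ randomly oriented and randomly labelled groups of points on the unit sphere of $\R^d$. The groups may have any shapes, and the number of examples may be any polynomial in $d$. We prove that the MLP learnt by robust training has Lipschitz constant $\mathrm{polylog}(d)$ on the whole sphere. This holds at every depth and for a general smooth activation. Any function that fits two opposite labels has Lipschitz constant bounded away from zero, so the bound is optimal up to the logarithmic factor.

We then turn to unseen inputs. If the groups are samples from the components of a mixture, robust training needs only a constant number of examples per component to reach small adversarial test error at radius $1/\mathrm{polylog}(d)$. On Gaussian mixtures, standard training of the same MLP also reaches small test error. However, its Lipschitz constant is at least $\min(\sqrt K,d^{1/4})$ up to logarithms, and half of its predictions can be made wrong by perturbations of the reciprocal size. The gap between the two methods is thus polynomial in $d$ for every polynomial number of clusters, and it reaches $\sqrt d$ when $K$ is an integer power of $d$. To our knowledge, these are the first global robustness guarantee and the first such separation for Jacobian regularisation.

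Section~\ref{sec:setup} describes the model and the data. Section~\ref{sec:smooth} presents the Lipschitz bound, and Section~\ref{sec:gen} the results on test error. Section~\ref{sec:related} discusses related works and limitations. All proofs are in the appendices.

\section{Setup}
\label{sec:setup}

We write $[K]=\{1,\dots,K\}$ and $\Sp$ for the unit sphere of $\R^d$. Distances on $\Sp$ are geodesic, $\nabla$ is the gradient along $\Sp$, and $\Lip(f)\defeq\sup_{x\in\Sp}\|\nabla f(x)\|$.

Our MLP has $L$ hidden layers of width $n$ and normalises its input:
\[
h^{(1)}(x)\defeq\phi\Big(W^{(1)}\frac{x}{\|x\|}\Big),\qquad
h^{(l)}(x)\defeq\phi\Big(\frac{W^{(l)}h^{(l-1)}(x)}{\sqrt n}\Big),\qquad
f_\theta(x)\defeq\frac{W^{(L+1)}h^{(L)}(x)}{\sqrt n}.
\]
The initial parameters $\theta_0$ are independent $\mathcal N(0,1)$ variables. Because of the normalisation, the Jacobian of $f_\theta$ at a point of $\Sp$ is $\nabla f_\theta$.

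\begin{assumption}[Activation Assumption]
\label{as:act}
The activation $\phi$ is smooth and is not a polynomial. Each of its derivatives of positive order is bounded, and $\E[\phi(Z)^2]=1$ for $Z\sim\mathcal N(0,1)$.
\end{assumption}

Let $\hat\phi(t)\defeq\E[\phi(Z)\phi(Z')]$ for standard Gaussians with correlation $t$. On $\Sp$, the limiting NTK \citep{jacot18} is $\Theta(x\cdot x')$, where $\Theta=\Theta^{(L)}$ is given by
\[
\Sigma^{(0)}(t)=\Theta^{(0)}(t)=t,\qquad
\Sigma^{(l)}=\hat\phi(\Sigma^{(l-1)}),\qquad
\Theta^{(l)}=\Sigma^{(l)}+\Theta^{(l-1)}\hat\phi'(\Sigma^{(l-1)}).
\]
The Taylor coefficients of $\hat\phi$ are the squared Hermite coefficients of $\phi$, and $\hat\phi^{(i)}(1)=\E[\phi^{(i)}(Z)^2]$. Hence $\Theta(t)=\sum_{k\ge0}c_kt^k$ is smooth on $[-1,1]$. The $c_k$ are nonnegative and independent of $d$, and infinitely many are positive. These are the only properties of $\Theta$ that Theorem~\ref{thm:lip} uses. We write $\|\cdot\|_\Theta$ for the norm of its reproducing kernel Hilbert space (RKHS).

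\begin{assumption}[Dataset Assumption]
\label{as:data}
Let $X_1,\dots,X_K$ be arbitrary nonempty finite lists of points of $\Sp$, of total length $N\le d^s$. The $j$-th group of training inputs is $U_jX_j$, and all its points have the label $y_j$. The $U_j$ are uniform on $\SO(d)$, the $y_j$ are uniform on $\{\pm1\}$, and all are independent.
\end{assumption}

When every group is a single point, these are the generic data of \citet{bubeck21law}. Let $\nu_j$ be the empirical distribution of the $j$-th group. The robust-training loss is
\[
\mathcal L(f)\defeq\sum_{j=1}^K\int\Big((f(x)-y_j)^2+\lambda\|\nabla f(x)\|^2\Big)\,d\nu_j(x),\qquad\lambda\in[0,1].
\]
If the groups have equal sizes, this is a multiple of the objective of \citet{kim24}, and the learner need not know the groups. The choice $\lambda=0$ is \emph{standard training}. We also allow weight decay towards the initialisation \citep{hu20}, with coefficient $\gamma\ge0$.

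\begin{definition}[Infinite-Width Predictor]
For $\gamma>0$, the predictor $f_\lambda$ is the minimiser of $\mathcal L(f)+\gamma\|f\|_\Theta^2$. For $\gamma=0$, it is the function of least norm with $\mathcal L(f)=0$, or the zero function if there is none.
\end{definition}

For $\gamma=0$ and $\lambda>0$, this is the Jacobian-NTK regressor of \citet{kim24} for our MLP. Without weight decay, we need the points within a group to be distinguishable.

\begin{assumption}[Conditioning Assumption]
\label{as:cond}
Either $\gamma>0$, or every group has at most $m_*$ points and any two of them satisfy $|x\cdot x'|\le1-\delta$.
\end{assumption}

Throughout, $\phi,L,s,\lambda,\gamma,m_*$ and $\delta>0$ are fixed, as are $\rho$ and $\epsilon$ below, and $d$ is large. Constants $c,C>0$ may depend on the fixed quantities, but not on $d$, $K$ or the lists $X_j$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-a})$ for every fixed $a$.

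\section{Global Smoothness under Robust Training}
\label{sec:smooth}

The next theorem is our main result.

\begin{theorem}[Global Lipschitz Bound]
\label{thm:lip}
Suppose that Assumptions~\ref{as:act}, \ref{as:data} and \ref{as:cond} hold and that $\lambda>0$. Then, with overwhelming probability,
\[
\Lip(f_\lambda)\le(\log d)^C.
\]
If $\gamma=0$, then w.o.p.\ $f_\lambda$ also fits every training label exactly.
\end{theorem}

The usual estimate $\Lip(f)\le C\|f\|_\Theta$ gives only $O(\sqrt K)$ here. A rough calculation, which plays no role in the proof, suggests why much more is true. Expand the predictor in spherical harmonics. Under standard training, its component of degree $k$ has squared $L^2$ norm about $Kd^k/(d^k+K)^2$, which is of order one when $K\approx d^k$. A nonconstant harmonic has a gradient about $\sqrt d$ times larger than itself. The regulariser therefore changes this quantity to
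\[
\frac{Kd^k}{(d^k+Kd)^2}\le\frac1{4d}.
\]
A random harmonic of bounded degree has a Lipschitz constant about $\sqrt d$ times its $L^2$ norm. So the regulariser supplies exactly the missing factor, for all $K$ and $k$ at once.

The components of $f_\lambda$ are not random harmonics, however. They depend on the data through the inverse of a random matrix, and when $K$ is near a power of $d$, this matrix is not close to any deterministic one in operator norm. Also, a union bound over the sphere needs a failure probability of $e^{-Cd}$ at each point.

Our proof, in Appendix~\ref{app:main}, handles this by deleting data. For a fixed test point, we repeatedly delete a group whose label influences the prediction by more than about $(Kd)^{-1/2}$. Reading the deletions backwards shows that fewer than $d$ occur, except with probability $d^{-d}$. The deleted groups are controlled by a tail bound, and the remaining ones by the randomness of their labels. This argument fails for the component of degree two when $K$ is near $d$. There, we test the optimality conditions against an extreme eigenvector, and find that the troublesome term has a favourable sign.

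The bound carries over to finite MLPs under the lazy scaling of \citet{chizat19}. Let $F_\theta\defeq\kappa(f_\theta-f_{\theta_0})$, and run gradient flow from $\theta_0$ on $\mathcal L(F_\theta)+\gamma\kappa^2\|\theta-\theta_0\|^2$.

\begin{theorem}[Finite MLPs]
\label{thm:finite}
Suppose that Assumptions~\ref{as:act}, \ref{as:data} and \ref{as:cond} hold. With overwhelming probability, the dataset has the following property for every $\eta>0$. With probability tending to one over $\theta_0$ as $n\to\infty$, for all sufficiently large $\kappa$, the gradient flow converges to some $\theta_\infty$, and
\[
\|F_{\theta_\infty}-f_\lambda\|_\infty+\Lip(F_{\theta_\infty}-f_\lambda)\le\eta.
\]
\end{theorem}

This is a routine lazy-training statement. We prove it in Appendix~\ref{app:finite} because pointwise convergence does not control Lipschitz constants.

\section{Robust Generalisation}
\label{sec:gen}

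We now let the groups be samples from a distribution. Fix a unit vector $e$.

\begin{definition}[Random Mixture]
Let $P_1^0,\dots,P_K^0$ be distributions on $\Sp$. A test example is $(x,y)=(U_jx^0,y_j)$, where $j$ is uniform on $[K]$ and $x^0\sim P_j^0$. The list $X_j$ consists of $m$ independent samples from $P_j^0$, and $Km\le d^s$. We speak of
\begin{itemize}
\item a \emph{cap mixture} if every $P_j^0$ is supported in $\{x:x\cdot e\ge\rho\}$, where $\rho\in(0,1)$;
\item a \emph{Gaussian mixture} if every $P_j^0$ is the law of $u/\|u\|$ with $u\sim\mathcal N(\rho e,(1-\rho^2)I/d)$, where $\rho\in(0,1)$.
\end{itemize}
The adversarial error $\Err_r(f)$ is the probability, over the test example, that $yf(x')\le0$ for some $x'\in\Sp$ within distance $r$ of $x$.
\end{definition}

The components can be very wide, since $\rho$ may be any positive constant. The results of this section need one further assumption.

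\begin{assumption}[Full Spectrum]
\label{as:spec}
$c_k>0$ for every $k$.
\end{assumption}

This holds if $L\ge2$ and both $\E[\phi(Z)]$ and $\E[\phi'(Z)]$ are nonzero, as for normalised GeLU, SiLU and softplus. Indeed, $\hat\phi$ then has positive constant and linear coefficients and infinitely many other positive ones, so all coefficients of $\hat\phi\circ\hat\phi$ are positive.

\begin{theorem}[Robust Generalisation]
\label{thm:gen}
Suppose that Assumptions~\ref{as:act} and \ref{as:spec} hold. For every $\epsilon>0$, there are constants $\gamma_0>0$ and $m_0$, independent of $\lambda$, for which the following is true. Consider either
\begin{enumerate}
\item[(a)] a cap mixture, with $\gamma=\gamma_0$ and any $m\ge m_0$; or
\item[(b)] a Gaussian mixture, with $\gamma=0$ and a fixed $m\ge m_0$.
\end{enumerate}
Then $\E[\Err_0(f_\lambda)]\le\epsilon$ for all large $d$. If $\lambda>0$, then moreover
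\[
\E[\Err_r(f_\lambda)]\le\epsilon\qquad\text{for } r=(\log d)^{-C}.
\]
\end{theorem}

The sample size $O(K)$ is optimal in order, because a component must be seen before its label can be predicted. The radius is optimal up to the logarithmic factor, because $\Sp$ has diameter $\pi$. Standard training behaves very differently. Define
\[
\Lambda\defeq\max_{k\ge1}\sqrt{d\cdot\min\Big(\frac K{d^k},\frac{d^k}K\Big)}\ \ge\ \min\big(\sqrt K,d^{1/4}\big).
\]

\begin{theorem}[Non-Robustness of Standard Training]
\label{thm:std}
Suppose that Assumptions~\ref{as:act} and \ref{as:spec} hold, that $\lambda=0$, and that $K\ge d^{1/s}$. Consider a Gaussian mixture, with $m$ fixed if $\gamma=0$. Then $\Lip(f_0)\ge\Lambda(\log d)^{-C}$ with overwhelming probability, and
\[
\E[\Err_r(f_0)]\ge\tfrac12-o(1)\qquad\text{for } r=(\log d)^C/\Lambda.
\]
The same holds for generic data, where $m=1$ and every $P_j^0$ is the point mass at $e$.
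\end{theorem}

Theorems~\ref{thm:gen}(b) and \ref{thm:std} apply to the same MLP and the same data. Both predictors fit the training set exactly and have small test error. The Jacobian term alone decides whether the predictor is robust. We prove these theorems in Appendices~\ref{app:gen} and \ref{app:std}.

\section{Related Works and Conclusion}
\label{sec:related}

The closest work is that of \citet{kim24}, which identifies the predictor studied here. \citet{wu24} relate the Jacobian penalty to an approximation of the adversarial loss and bound its Rademacher complexity. \citet{fisher25} use the replica method to analyse random-feature models trained on sketched gradients. None of these bounds the global Lipschitz constant of the trained model.

\citet{bubeck21law} construct smooth interpolants of generic data by hand, and \citet{bubeck21univ} show that such interpolants need many parameters. \citet{bombari23} bound the gradient at a random test point for two-layer NTK models with even activations. For $N<d$, \citet{dohmatob21} shows that interpolants in the span of the kernel functions at the data have gradients of order at least $\sqrt N$ up to logarithms, and he observes multiple descent in robustness experimentally. Theorem~\ref{thm:std} gives a lower bound with this shape at all polynomial sample sizes. Robust training escapes his bound because it leaves that span.

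On nearly orthogonal clusters, \citet{frei23} show that two-layer ReLU networks generalise without being robust. The remedies proposed for that model change the activation \citep{min24} or give the learner the cluster identities \citep{li25}. Our remedy needs neither, and allows many more clusters than dimensions. Their networks learn features, while ours are in the kernel regime.

We borrow several ideas. Randomly oriented clusters of general shape appear in \citet{chung18}. Treating the high-degree part of a kernel as a ridge penalty, and using hypercontractivity for the rest, follows \citet{ghorbani21} and \citet{mei22}. Splitting a Rademacher sum into a few large terms and many small ones goes back to \citet{montgomery90}.

In this paper, we proved that penalising the Jacobian at the training inputs gives nearly optimal global robustness, on data where standard training falls short by a polynomial factor. Our results have limits. We lose logarithmic factors, and Theorem~\ref{thm:finite} gives no explicit width. Unlike \citet{kim24}, we normalise the input, so there is no radial derivative to penalise. Finally, the proof uses the randomness of the orientations and labels, and we make no claim about worst-case datasets.

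\appendix

\section{Additional Notations}

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. We write $X\prec Y$ for $X\le(\log d)^CY$. Between self-adjoint operators, these relations and $\le$ refer to the semidefinite order. The norm $\|\cdot\|$ of an operator is its operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The space $L^2(\Sp)$ uses the uniform probability measure. For a nonnegative random variable, $\|X\|_{\psi_1}$ is the least $b$ with $\E e^{X/b}\le2$.

All our w.o.p.\ statements are uniform in their indices, so we intersect polynomially many of them without comment.

\section{Review of Spherical Harmonics and Concentration}

We use the following facts for bounded $k$ \citep[see][]{dai13}. The space $\mathcal H_k$ of spherical harmonics of degree $k$ has dimension $N_k\asymp d^k$. We write $g_k$ for the component of $g$ in $\mathcal H_k$. It satisfies $\|\nabla g_k\|_{L^2}^2=k(k+d-2)\|g_k\|_{L^2}^2$. Moreover, $g_k(x)=\mathbf g_k[x^{k}]$ for a symmetric traceless tensor $\mathbf g_k$ with $\|\mathbf g_k\|_F^2\asymp N_k\|g_k\|_{L^2}^2$. Here $\mathbf g_k[x^{i}]$ denotes contraction with $i$ copies of $x$.

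The group $\SO(d)$ acts by $\pi(U)g=g\circ U^{-1}$. The $\mathcal H_k$ are irreducible and pairwise inequivalent. By Schur's lemma, a self-adjoint operator that commutes with $\pi$ is a scalar on each $\mathcal H_k$.

Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Its coefficients tend to those of $t^k$ as $d\to\infty$, and $t^k$ is a nonnegative combination of $P_0,\dots,P_k$. Both $P_k(x\cdot x')$ and $P_k'(x\cdot x')$ are positive semidefinite kernels.

Bernstein's inequality on great circles gives $\Lip(g_k)\le k\|g_k\|_\infty$. Hence there is a fixed net of $e^{O(d)}$ points on which every $|g_k|$ attains at least $\|g_k\|_\infty/2$.

We also use three probabilistic facts.
\begin{description}
\item[(F1)] Let $F$ be a vector-valued polynomial of bounded degree in the entries of a uniform $U\in\SO(d)$. Then $\|F\|_{L^q}\le q^C\|F\|_{L^2}$ for $q\ge2$. Taking $q=\log^2d$ gives $\|F(U)\|\prec\|F\|_{L^2}$ w.o.p.

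This is hypercontractivity of the heat semigroup \citep{bakry14}. The log-Sobolev constant of $\SO(d)$ is $O(1/d)$ \citep{meckes19}, and the Laplacian has eigenvalues $O(d)$ on polynomials of bounded degree. Minkowski's inequality extends the bound from scalars to vectors.

\item[(F2)] Let $X$ be a sum of independent positive semidefinite matrices of polynomial dimension and norm at most $B$. With probability at least $1-e^{-c\log^4d}$,
\[
\tfrac12\E X-B(\log d)^4I\le X\le\tfrac32\E X+B(\log d)^4I.
\]
This is the matrix Bernstein inequality \citep{tropp12}, applied after conjugation by $(\E X+B(\log d)^4I)^{-1/2}$. By truncation, the upper bound holds w.o.p.\ even if the norm bounds hold only w.o.p.

\item[(F3)] A sum of $t$ independent nonnegative variables with $\psi_1$ norms at most $b$ exceeds $bu$ with probability at most $2^te^{-u}$. This is Markov's inequality.
\end{description}
Finally, we use Hoeffding's inequality, Talagrand's inequality for convex Lipschitz functions of random signs \citep{blm13}, and the sub-Gaussian concentration of $1$-Lipschitz functions on $\Sp$ and $\SO(d)$ at scale $d^{-1/2}$ \citep{meckes19}.

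\section{Reduction to a Polynomial Model}
\label{app:red}

This appendix allows $\lambda=0$, in which case all gradient coordinates are omitted.

Let $\Phi_jf\defeq(f,\sqrt\lambda\nabla f)$, restricted to the $j$-th group and measured in $L^2(\nu_j)$. Put $\Phi=(\Phi_j)_j$, $\nu=\sum_j\nu_j$ and $Y=(y_j\Phi_j1)_j$. We write an element of the target space of $\Phi$ as $\beta=(\beta_j)_j=(\alpha,a/\sqrt\lambda)$, where $\alpha(z)\in\R$ and $a(z)\perp z$. For a kernel $\zeta(x\cdot x')$, the adjoint of $\Phi$ on the RKHS of $\zeta$ is
\begin{equation}
\label{eq:adj}
(\mathcal K_\zeta\beta)(x)=\int\Big(\alpha(z)\zeta(x\cdot z)+\zeta'(x\cdot z)\,a(z)\cdot x\Big)\,d\nu(z).
\end{equation}
Let $G^\zeta\defeq\Phi\mathcal K_\zeta$. Then $f_\lambda=\mathcal K_\Theta(G^\Theta+\gamma I)^{-1}Y$ whenever the inverse exists.

Fix $\ell\defeq\lceil3s\rceil+2$ and $D\defeq2\ell+1$, so that $Kd^{-\ell/3}\le d^{-2/3}$. Split $\Theta=\Theta_\le+\Theta_>$, where $\Theta_\le(t)=\sum_{k\le D}c_kt^k$. Define
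\[
\Gamma_j\defeq\gamma I+G_{jj}^{\Theta_>},\qquad
\beta\defeq\Big(G^{\Theta_\le}+\bigoplus\nolimits_j\Gamma_j\Big)^{-1}Y,\qquad
p\defeq\mathcal K_{\Theta_\le}\beta.
\]
From now on, $\beta=(\alpha,a/\sqrt\lambda)$ denotes this particular vector.

\begin{lemma}
\label{lem:red}
We have $\Gamma_j\asymp I$. With overwhelming probability, $G^\Theta+\gamma I\ge cI$ and
\[
\|f_\lambda-p\|_\infty+\Lip(f_\lambda-p)\lesssim1+\max_j\|\beta_j\|.
\]
\end{lemma}

\begin{proof}
Since $\Theta(1)$ and $\Theta'(1)$ are finite, $\|f\|_\infty+\Lip(f)\lesssim\|f\|_\Theta$. So $\Gamma_j\lesssim I$. The lower bound is clear if $\gamma>0$. Otherwise, consider the matrix of values and gradients of the kernel $t^k$ on one group. Its diagonal blocks are $\mathrm{diag}(1,\lambda kI)$, and its other blocks have norm $O(k^2(1-\delta)^{k-2})$. For a large fixed $k>D$ with $c_k>0$, this matrix is at least $I/2$. Hence $\Gamma_j\ge c_kI/(2m_*)$.

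With overwhelming probability, $|z\cdot z'|\le d^{-1/3}$ for all $z,z'$ in different groups. The function $\Theta_>$ and its first two derivatives are $O(t^{2\ell})$. So the off-diagonal part of $G^{\Theta_>}$ has norm $O(Kd^{-2\ell/3})$, which gives $G^\Theta+\gamma I\ge cI$. Since $\|Y\|$ and $\|\mathcal K_\Theta\|$ are $O(\sqrt K)$, it also gives $\|f_\lambda-\mathcal K_\Theta\beta\|_\Theta\lesssim K^2d^{-2\ell/3}\le1$.

It remains to bound $\mathcal K_\Theta\beta-p=\mathcal K_{\Theta_>}\beta$. Given $x$, let $z_j$ maximise $|x\cdot z|$ over the $j$-th group. By \eqref{eq:adj}, the value and gradient at $x$ are at most $C\max_j\|\beta_j\|\sum_j(x\cdot z_j)^{2\ell}$. The sum is bounded by the norm of the Gram matrix of the tensors $z_j^{\otimes\ell}$, which is at most $1+Kd^{-\ell/3}\le2$.
\end{proof}

Write $\Theta_\le=\sum_{k\le D}b_kP_k$. Then $0\le b_k\lesssim1$, and $b_k\asymp1$ if $c_k>0$. The RKHS $\mathcal H$ of $\Theta_\le$ is the sum of the $\mathcal H_k$ with $b_k>0$. From now on, $\|g\|$ and $\ip{g}{h}$ refer to $\mathcal H$ when $g,h\in\mathcal H$. Thus $\|g\|^2=\sum_kN_k\|g_k\|_{L^2}^2/b_k$, and
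\begin{equation}
\label{eq:tensor}
\|\mathbf g_k\|_F^2\asymp b_k\|g_k\|^2,\qquad
|g_k(z)|+\|\nabla g_k(z)\|\lesssim\|\mathbf g_k[z^i]\|_F\quad(0\le i\le k-1).
\end{equation}
Define $\sigma$ and $\Omega$ by
\[
\sigma(g)^2\defeq\|g\|_{L^2}^2+\lambda\|\nabla g\|_{L^2}^2=\ip g{\Omega g},\qquad
\Omega|_{\mathcal H_k}=\frac{b_k\big(1+\lambda k(k+d-2)\big)}{N_k}I.
\]

Let $A_j\defeq\Gamma_j^{-1/2}\Phi_j|_{\mathcal H}$ and $w_j\defeq\Gamma_j^{-1/2}\Phi_j1$. We use $U_j$ to identify fields on $U_jX_j$ with fields on $X_j$. Then $A_j=A_j^0\pi(U_j)^*$, where $A_j^0$ and $w_j$ are deterministic. Since each point of a group is uniform on $\Sp$,
\[
\|A_j\|\lesssim1,\qquad\|A_j\|_F^2\lesssim d,\qquad\|w_j\|\asymp1,\qquad\E[A_j^*A_j]\asymp\Omega.
\]
For $T\subseteq[K]$, define
\[
R_T\defeq\Big(I+\sum_{j\notin T}A_j^*A_j\Big)^{-1},\qquad p^T\defeq R_T\sum_{j\notin T}y_jA_j^*w_j.
\]
We abbreviate $R=R_\emptyset$ and $R_j=R_{\{j\}}$. Then $p=p^\emptyset$, and $p^T$ is the same construction with the groups in $T$ deleted. Put $\tilde\beta_j\defeq\Gamma_j^{1/2}\beta_j=y_jw_j-A_jp$. Applying $R_T^{-1}$ to both sides verifies
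\begin{equation}
\label{eq:delete}
p=p^T+R_T\sum_{j\in T}A_j^*\tilde\beta_j.
\end{equation}
For $j\notin T$, $T'=T\cup\{j\}$ and $S\defeq I+A_jR_{T'}A_j^*$, the Woodbury identity gives
\begin{equation}
\label{eq:wood}
R_T=R_{T'}-R_{T'}A_j^*S^{-1}A_jR_{T'},\qquad R_TA_j^*=R_{T'}A_j^*S^{-1}.
\end{equation}
Since $A(I+A^*A)^{-1}A^*\le I$ for every operator $A$,
\begin{equation}
\label{eq:energy}
g=R_T\sum_{j\notin T}A_j^*v_j\quad\Longrightarrow\quad\|g\|^2\le\ip g{R_T^{-1}g}\le\sum_{j\notin T}\|v_j\|^2.
\end{equation}
Let $\mathcal S(T)$ be the event $I+K\Omega\le(\log d)^{C_1}R_T^{-1}$, for a large fixed $C_1$. On this event,
\begin{equation}
\label{eq:samp}
\sigma(g)^2\prec\ip g{R_T^{-1}g}/K\quad\text{for all }g,\qquad R_T\Omega R_T\prec I/K.
\end{equation}

\begin{lemma}
\label{lem:local}
For $|T|\le1$, with probability at least $1-e^{-c\log^4d}$, the event $\mathcal S(T)$ holds and $R_T^{-1}\prec I+K\Omega$. With overwhelming probability, for all $j$, $k$ and training inputs $z$,
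\[
\sigma(p)+\|\beta_j\|+\|p-p^{\{j\}}\|+|p_k(z)|+|\alpha(z)|\prec1.
\]
\end{lemma}

\begin{proof}
The first claim follows from (F2), because $X\ge0$ and $X\ge M-tI$ with $t\ge1$ imply $I+X\ge I/2+M/(2t)$. Then \eqref{eq:energy} and \eqref{eq:samp} give $\sigma(p)\prec1$ and $\sigma(p^{\{j\}})\prec1$.

The function $p^{\{j\}}$ is independent of $U_j$. By (F1), w.o.p.\ $\|A_jp^{\{j\}}\|\prec1$ and $|p_k^{\{j\}}(z)|\prec1$ on the $j$-th group. By \eqref{eq:delete},
\[
(I+A_jR_jA_j^*)\tilde\beta_j=y_jw_j-A_jp^{\{j\}}.
\]
Hence $\|\tilde\beta_j\|\prec1$. This bounds $\|\beta_j\|$, then $\|p-p^{\{j\}}\|$ by \eqref{eq:delete}, and then $|p_k(z)|$.

If $\gamma=0$, the groups have bounded size, so $|\alpha(z)|\lesssim\|\beta_j\|$. If $\gamma>0$, the value coordinate of the equation defining $\beta$ gives $\gamma\alpha(z)=y_j-p(z)+O(\|\beta_j\|)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lip}}
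\label{app:main}

Now $\lambda>0$. By Lemmas~\ref{lem:red} and \ref{lem:local}, it suffices to show that w.o.p.\ $\|p_k\|_\infty\prec1$ for $1\le k\le D$. Note that
\begin{equation}
\label{eq:low}
|g_0|+\|\mathbf g_1\|+\|\mathbf g_2\|_F/\sqrt d\lesssim\sigma(g),\qquad
\Omega|_{\mathcal H_k}\lesssim d^{-2}I\quad(k\ge3).
\end{equation}
In particular, $\|p_1\|_\infty\lesssim\sigma(p)\prec1$. It remains to treat $k\ge2$.

\subsection{Bounds after deleting a few groups}

\begin{lemma}
\label{lem:tail}
For every fixed $g\in\mathcal H$, the variable $\|A_jg\|$ has $\psi_1$ norm $O(\sigma(g)+\|g\|/d)$.
\end{lemma}

\begin{proof}
By \eqref{eq:tensor},
\[
|g(z)|+\|\nabla g(z)\|\lesssim|g_0|+\|\mathbf g_1\|+\|\mathbf g_2[z]\|+\sum_{k\ge3}\|\mathbf g_k[z^2]\|_F.
\]
Let $z$ be uniform. The first three terms have $L^2$ norm $O(\sigma(g))$ by \eqref{eq:low}. Since $\mathbf g_k$ is traceless, $\E\|\mathbf g_k[z^2]\|_F^2=2\|\mathbf g_k\|_F^2/(d(d+2))$.

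Each term is the norm of a homogeneous polynomial of degree at most two. Its $L^q$ norm is at most $q$ times its $L^2$ norm, by Gaussian hypercontractivity and the independence of the length and direction of a Gaussian vector. Minkowski's inequality passes these moment bounds to the $L^2(\nu_j)$ average.
\end{proof}

\begin{lemma}
\label{lem:unif}
There is a constant $C_0$ such that, if $K>C_0d$, then w.o.p.\ $\mathcal S(T)$ holds for all $T$ with $|T|\le d$.
\end{lemma}

\begin{proof}
Let $M_T\defeq\sum_{j\in T}\int zz^\top d\nu_j$. For a unit vector $v$, the variable $\int(v\cdot z)^2d\nu_j$ has $\psi_1$ norm $O(1/d)$. Apply (F3) with $u=d\log^2d$, and take a union bound over the at most $(K+1)^d$ sets $T$ and a $\frac14$-net of vectors $v$. This shows that w.o.p.\ $\|M_T\|\prec1$ for all $|T|\le d$. By \eqref{eq:tensor} and \eqref{eq:low},
\[
\sum_{j\in T}\|A_jg\|^2\lesssim|T|\sigma(g)^2+\sum_{k\ge2}\sum_{j\in T}\int\|\mathbf g_k[z]\|_F^2\,d\nu_j\lesssim d\,\sigma(g)^2+\|M_T\|\|g\|^2.
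\]
By (F2), w.o.p.\ $\sum_jA_j^*A_j\ge cK\Omega-C(\log d)^4I$. If $C_0$ is large, subtracting gives $\sum_{j\notin T}A_j^*A_j\ge\frac c2K\Omega-(\log d)^CI$. We conclude as in Lemma~\ref{lem:local}.
\end{proof}

We next compare $R_T$ with $\bar R\defeq\E R$, which commutes with $\pi$. The two need not be close in operator norm, but they act similarly on the vectors that matter. Define
\[
\bar w_j\defeq(I+A_j\bar RA_j^*)^{-1}w_j,\qquad\omega_j\defeq\ip{w_j}{\bar w_j},\qquad\chi_j\defeq A_j^*\bar w_j.
\]
Here $\bar w_j$ and $\omega_j$ are deterministic and bounded, and $\chi_j$ is the image of a fixed vector under $\pi(U_j)$.

Let $\iota\in\mathcal H$ be the constant function $b_0$, so that $\ip g\iota=g_0$. The constant component of $\chi_j$ is $\omega_j\iota$. Put $\chi_j^+\defeq\chi_j-\omega_j\iota$. By \eqref{eq:tensor}, the component of $\chi_j$ in $\mathcal H_k$ has squared norm $O(b_k)$. Schur's lemma then gives
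\begin{equation}
\label{eq:cov}
\E[\chi_j^+\otimes\chi_j^+]\lesssim\Omega/d.
\end{equation}
This factor $1/d$ is the gain from the regulariser.

Let $A_j'$ and $\chi_j'$ be defined like $A_j$ and $\chi_j$, but with a fresh independent rotation. Write $\E'$ for the expectation over that rotation. For a large fixed $C_2$, let $\mathcal C(T)$ be the event
\[
\max_{j\in[K]}\E'\|A_j'(R_T-\bar R)\chi_j'\|^2\le(\log d)^{C_2}\,d/K.
\]
Like $\mathcal S(T)$, it depends only on $(U_l)_{l\notin T}$.

\begin{lemma}
\label{lem:coupling}
If $K>C_0d$, then w.o.p.\ $\mathcal C(T)$ holds for all $T$ with $|T|\le d$.
\end{lemma}

\begin{proof}
We first take $T=\emptyset$. Fix $j$ and the fresh rotation, and let $q=\log^2d$. By \eqref{eq:wood},
\[
\|A_j'(R-R_l)\chi_j'\|\le\|A_lR_lA_j'^*\|_F\,\|A_lR_l\chi_j'\|.
\]
On $\mathcal S(\{l\})$, the mean squares of the two factors over $U_l$ are $\prec d/K$ and $\prec1/K$, by \eqref{eq:samp}. The left side is always $O(1)$, and $\mathcal S(\{l\})$ fails with probability at most $e^{-c\log^4d}$. So, by Cauchy--Schwarz and (F1), the left side has $L^q$ norm $\prec\sqrt d/K$.

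Now reveal $U_1,\dots,U_K$ in order. The vector $A_j'(R-\bar R)\chi_j'$ has mean zero. Since $R_l$ does not depend on $U_l$, its $l$-th martingale difference $\xi_l$ has $L^q$ norm $\prec\sqrt d/K$. The inequality of \citet{burkholder88} in Hilbert space and Minkowski's inequality give
\[
\Big\|\sum_l\xi_l\Big\|_{L^q}\le q\Big(\sum_l\|\xi_l\|_{L^q}^2\Big)^{1/2}\prec\sqrt{d/K}.
\]
Integrate over the fresh rotation and apply the inequalities of Jensen and Markov. We obtain $\E'\|A_j'(R-\bar R)\chi_j'\|^2\prec d/K$ w.o.p.

For general $T$, we work on the event of Lemma~\ref{lem:unif}. Let $W\defeq\sum_{l\in T}A_l^*A_l$, so that $\tr W\lesssim d^2$. We have $0\le R_T-R\le R_T\le I$ and $R_T-R\le R_TWR_T$. By \eqref{eq:cov} and \eqref{eq:samp},
\begin{align*}
\E'\|A_j'(R_T-R)\chi_j'\|^2
&\lesssim\E'\ip{\chi_j'}{(R_T-R)\chi_j'}
\lesssim\frac{\tr(R_T\Omega R_TW)}d+\ip\iota{R_T\iota}\\
&\prec\frac dK+\frac{b_0}{1+Kb_0}\lesssim\frac dK.\qedhere
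\end{align*}
\end{proof}

\subsection{The deletion argument}

\begin{lemma}
\label{lem:high}
Let $3\le k\le D$, or let $k=2$ and $K\ge d^2$. Then w.o.p.\ $\|p_k\|_\infty\prec1$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event on which the conclusions of Lemma~\ref{lem:local} hold, $|\sum_jy_j\omega_j|\le\sqrt K\log d$, and, if $K>C_0d$, the conclusions of Lemmas~\ref{lem:unif} and \ref{lem:coupling} hold. It holds w.o.p.

Fix $x\in\Sp$, and let $h\in\mathcal H$ be the function $z\mapsto b_kP_k(x\cdot z)$. Then $p_k(x)=\ip hp$ and $\|h\|\lesssim1$. We show that $|\ip hp|\prec1$ on $\mathcal G$, outside an event of probability $O(d^{-d})$. Since $\mathcal G$ does not depend on $x$, a union bound over a net of $e^{O(d)}$ points then proves the lemma.

Suppose that $K\le C_0d$, so that $k\ge3$. By \eqref{eq:delete} with $T=[K]$, we have $|\ip hp|\le\max_j\|\tilde\beta_j\|\sum_j\|A_jh\|$. By \eqref{eq:low} and Lemma~\ref{lem:tail}, each $\|A_jh\|$ has $\psi_1$ norm $O(1/d)$. So (F3) with $u=d\log^2d$ gives the claim. From now on, $K>C_0d$. Put
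\[
\sigma_*\defeq\min(K^{-1/2},d^{-1}).
\]

\emph{Step 1: regular sets.} Call $j$ a \emph{spike} if $K<d^2$ and $\|A_jh\|>(\log d)^2/d$. By Lemma~\ref{lem:tail}, a given $j$ is w.o.p.\ not a spike. Call $T$ \emph{regular} if $\mathcal S(T)$ and $\mathcal C(T)$ hold and no $j\notin T$ is a spike. Regularity depends only on $(U_l)_{l\notin T}$. We claim that
\begin{equation}
\label{eq:sigma}
\sigma(R_Th)\prec\sigma_*\qquad\text{for regular }T.
\end{equation}
For $K\ge d^2$, this is \eqref{eq:samp}. For $K<d^2$, write $h-R_Th=R_T\sum_{j\notin T}A_j^*A_jh$. Then \eqref{eq:energy} and \eqref{eq:samp} give
\[
\sigma(h-R_Th)^2\prec\frac1K\sum_{j\notin T}\|A_jh\|^2\prec d^{-2},
\]
and $\sigma(h)\lesssim1/d$ by \eqref{eq:low}.

\emph{Step 2: the influence of one label.} For $j\notin T$, define
\[
V(T,j)\defeq\ip{R_Th}{A_j^*w_j-\omega_j\iota}.
\]
Let $T'$ and $S$ be as in \eqref{eq:wood}, and put $g=R_{T'}h$. By the definition of $\bar w_j$, we have $S^{-1}w_j=\bar w_j+S^{-1}A_j(\bar R-R_{T'})\chi_j$. Together with \eqref{eq:wood}, this gives
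\[
V(T,j)=\ip g{\chi_j^+}+\big\langle A_jg,\ S^{-1}\big(A_j(\bar R-R_{T'})\chi_j+\omega_jA_jR_{T'}\iota\big)\big\rangle.
\]
Condition on $(U_l)_{l\notin T'}$, and suppose that $T'$ is regular. By (F1), \eqref{eq:cov}, \eqref{eq:sigma}, $\mathcal C(T')$ and \eqref{eq:samp}, we have, w.o.p.\ over $U_j$,
\[
|\ip g{\chi_j^+}|\prec\frac{\sigma_*}{\sqrt d},\quad
\|A_jg\|\prec\sigma_*,\quad
\|A_j(\bar R-R_{T'})\chi_j\|\prec\sqrt{\frac dK},\quad
\|A_jR_{T'}\iota\|\prec\frac1{\sqrt K}.
\]
Both $\sigma_*/\sqrt d$ and $\sigma_*\sqrt{d/K}$ are at most $(Kd)^{-1/2}$, and $\|S^{-1}\|\le1$. So there is a deterministic threshold $\vartheta\prec(Kd)^{-1/2}$ with the following property. The event
\[
\mathcal B(T,j)\defeq\{j\text{ is a spike}\}\cup\{T\cup\{j\}\text{ is regular and }|V(T,j)|>\vartheta\}
\]
has conditional probability at most $1/(Kd)$, given any values of $(U_l)_{l\notin T\cup\{j\}}$. Note that $\mathcal B(T,j)$ depends only on $(U_l)_{l\notin T}$.

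\emph{Step 3: deletion.} Start from $T=\emptyset$ and repeat the following. If some $j\notin T$ is a spike, add the least such $j$ to $T$. Otherwise, if some $j\notin T$ has $|V(T,j)|>\vartheta$, add the least such $j$. Otherwise, stop. This procedure does not use the labels.

Suppose that $\mathcal G$ holds and the procedure makes at least $d$ steps, adding $j_1,\dots,j_d$ first. Then $\mathcal B(\{j_1,\dots,j_{i-1}\},j_i)$ holds for every $i\le d$. For a fixed sequence, only the first of these events depends on $U_{j_1}$. Among the others, only the second depends on $U_{j_2}$, and so on. Integrating out $U_{j_1},U_{j_2},\dots$ in this order bounds the probability of their intersection by $(Kd)^{-d}$. There are at most $K^d$ sequences.

Hence, on $\mathcal G$ and outside an event of probability $d^{-d}$, the procedure stops at a regular set $T$ with
\[
|T|<d,\qquad\sum_{j\notin T}V(T,j)^2\le K\vartheta^2\prec1/d.
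\]

\emph{Step 4: conclusion.} For this $T$, equation \eqref{eq:delete} gives
\[
\ip hp=\sum_{j\notin T}y_jV(T,j)+\ip{R_Th}\iota\sum_{j\notin T}y_j\omega_j+\sum_{j\in T}\ip{A_jR_Th}{\tilde\beta_j}.
\]
Conditionally on the rotations, Hoeffding's inequality shows that the first term is $\prec1$ outside an event of probability $d^{-d}$. On $\mathcal G$, the second term is $\prec\sigma_*(\sqrt K+d)\le2$, by \eqref{eq:low} and \eqref{eq:sigma}.

For the third term, consider a \emph{fixed} set $T_0$ with $|T_0|<d$. Condition on $(U_l)_{l\notin T_0}$, and suppose that $T_0$ is regular. The variables $\|A_jR_{T_0}h\|$ with $j\in T_0$ are then independent. Their $\psi_1$ norms are $\prec1/d$, by Lemma~\ref{lem:tail} and \eqref{eq:sigma}. By (F3), their sum is $\prec1$ except with probability $2^de^{-d\log^2d}$. A union bound over the at most $(K+1)^d$ sets $T_0$ covers our $T$, with failure probability below $d^{-d}$. Since $\max_j\|\tilde\beta_j\|\prec1$ on $\mathcal G$, the third term is $\prec1$ as well.
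\end{proof}

\subsection{The component of degree two}

In this subsection, $K<d^2$. Let $B_j$ be the restriction of $\Phi_j$ to the components of $\mathcal H$ of degree at least three. Let $\Delta$ be the operator with blocks $B_iB_j^*$ for $i\ne j$ and with zero diagonal blocks.

\begin{lemma}
\label{lem:off}
With overwhelming probability, $\|\Delta\|^2\prec(1+K/d)/d$.
\end{lemma}

\begin{proof}
By \eqref{eq:low}, $\E[B_j^*B_j]\lesssim d^{-2}I$. So $\E\|B_iB_j^*\|_F^2\lesssim1/d$ for $i\ne j$, conditionally on $U_i$, and (F1) gives $\|B_iB_j^*\|^2\prec1/d$ w.o.p.

Fix disjoint sets $T,T'$, and let $B_T$ be the stack of the $B_j$ with $j\in T$. We apply (F2) three times; each conclusion holds w.o.p.
\begin{itemize}
\item Applied to $\sum_{j\in T}B_j^*B_j$, it gives $\|B_T\|\prec1$.
\item Applied to $\sum_{j\in T}B_iB_j^*B_jB_i^*$ given $U_i$, it gives $\|B_TB_i^*\|^2\prec K/d^2+1/d$ for $i\in T'$.
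\item Applied to $\sum_{i\in T'}B_TB_i^*B_iB_T^*$ given $(U_j)_{j\in T}$, it gives $\|B_{T'}B_T^*\|^2\prec K/d^2+1/d$.
\end{itemize}
Now halve $[K]$ recursively. This writes $\Delta$ as a sum of $O(\log d)$ block-diagonal operators. Each block consists of $B_{T'}B_T^*$ and its adjoint, for one of at most $K$ pairs of sibling sets.
\end{proof}

\begin{lemma}
\label{lem:two}
If $K<d^2$, then w.o.p.\ $\|p_2\|_\infty\prec1$.
\end{lemma}

\begin{proof}
Here $\ip\cdot\cdot$ and $\|\cdot\|$ of scalar functions refer to $L^2(\nu)$. For a unit vector $v$, put $\xi(z)\defeq v\cdot z$ and $a_v(z)\defeq v\cdot a(z)$. By (F2) and Hoeffding's inequality for vectors, w.o.p., for all $v$,
\begin{equation}
\label{eq:xi}
\frac K{2d}-(\log d)^4\le\|\xi\|^2\prec1+\frac Kd,\qquad\ip1\xi^2\prec K.
\end{equation}

\emph{Step 1: the optimality conditions.} Let $\zeta\defeq\Theta_>+\sum_{3\le k\le D}b_kP_k$. Let $p^{[j]}$ be the contribution of the $j$-th group to $\mathcal K_\zeta\beta$. For $z$ in that group, the gradient coordinate of the equation defining $\beta$, in the direction $v$, reads
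\begin{equation}
\label{eq:row}
\frac\gamma\lambda a_v(z)+v\cdot\nabla\big(p^{[j]}+p_1+p_2\big)(z)+\Delta_v(z)=0.
\end{equation}
Here $\sqrt\lambda\,\Delta_v(z)$ is the inner product of $v$ with the gradient coordinate of $(\Delta\beta)(z)$.

By \eqref{eq:adj}, $\nabla p^{[j]}(z)$ is the projection onto $z^\perp$ of
\[
u(z)=\int\Big(\zeta'(z\cdot z')a(z')+\big[\alpha(z')\zeta'(z\cdot z')+\zeta''(z\cdot z')\,a(z')\cdot z\big]z'\Big)\,d\nu_j(z').
\]
Choose $v$ with $\mathbf p_2v=\tau v$ and $|\tau|=\|p_2\|_\infty$. Since $\mathbf p_1=b_1\int(\alpha(z)z+a(z))\,d\nu$, we have
\begin{align*}
v\cdot\nabla p^{[j]}(z)&=v\cdot u(z)-(z\cdot u(z))\,\xi(z),\\
v\cdot\nabla p_1(z)&=b_1\ip1{a_v+\alpha\xi}-p_1(z)\xi(z),\\
v\cdot\nabla p_2(z)&=2\tau\xi(z)-2p_2(z)\xi(z).
\end{align*}
Let $J$ be the operator $g\mapsto b_1\ip1g1$. Let $Z$ be $(\gamma/\lambda)I$ plus the block-diagonal integral operator with kernel $\zeta'(z\cdot z')$ on each group. This kernel is positive semidefinite, and the proof of $\Gamma_j\asymp I$, applied to $kt^{k-1}$, shows that $Z\asymp I$. Equation \eqref{eq:row} becomes
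\begin{equation}
\label{eq:av}
(Z+J)a_v=-2\tau\xi-J(\alpha\xi)-E\xi-\Delta_v.
\end{equation}
The operator $E$ is block-diagonal. Its $j$-th block is the integral operator whose kernel is the square bracket in $u$, minus multiplication by $z\cdot u(z)+p_1(z)+2p_2(z)$. The Frobenius norm of the former and $\|u(z)\|$ are both $O(\|\beta_j\|)$. So $\|E\|\prec1$ by Lemma~\ref{lem:local}.

\emph{Step 2: an equation for $\tau$.} We have $P_2(t)=(dt^2-1)/(d-1)$. So \eqref{eq:adj} gives
\[
\tau=p_2(v)=b_2\ip\alpha{P_2(\xi)}+b\ip\xi{a_v},\qquad b\defeq\frac{2d}{d-1}b_2.
\]
Let $H\defeq(Z+J)^{-1}$. Both $H$ and $HJ=I-HZ$ have bounded norm. Substituting \eqref{eq:av} gives
\[
\tau\big(1+2b\ip\xi{H\xi}\big)=b_2\ip\alpha{P_2(\xi)}-b\ip\xi{HJ(\alpha\xi)+HE\xi}-b\ip{H\xi}{\Delta_v}.
\]
The coefficient of $\tau$ is positive. By \eqref{eq:xi} and $\sup|\alpha|\prec1$,
\begin{equation}
\label{eq:tau}
|\tau|\big(1+2b\ip\xi{H\xi}\big)\prec b\big(1+K/d+|\ip{H\xi}{\Delta_v}|\big).
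\end{equation}

\emph{Step 3: the last term.} Condition on the rotations, which determine $H$ and $\Delta$. The quantity $\ip{H\xi}{\Delta_v}$ is a quadratic form in $v$. For a fixed $v$, it is a linear function of the labels with norm $O(\|\xi\|\|\Delta\|)$, because the map $y\mapsto\beta$ has bounded norm. Apply Hoeffding's inequality on a $\frac14$-net of vectors $v$, and then Lemma~\ref{lem:off}. With overwhelming probability,
\[
\sup_{v\in\Sp}|\ip{H\xi}{\Delta_v}|\prec\sqrt d\,\sqrt{1+K/d}\;\|\Delta\|\prec1+K/d.
\]

\emph{Step 4: the coefficient of $\tau$.} Let $\xi_0\defeq\xi-\ip1\xi/K$, so that $J\xi_0=0$. Take $g=\xi_0/\|Z\|$ in the formula $\ip\xi{H\xi}=\sup_g\big(2\ip\xi g-\ip g{(Z+J)g}\big)$. This gives
\[
\ip\xi{H\xi}\gtrsim\|\xi_0\|^2=\|\xi\|^2-\ip1\xi^2/K.
\]
By \eqref{eq:xi}, $1+K/d\prec1+\ip\xi{H\xi}$. Since $b\lesssim1$, inequality \eqref{eq:tau} now gives $|\tau|\prec1$.
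\end{proof}

Lemmas~\ref{lem:high} and \ref{lem:two} cover every $2\le k\le D$ and every $K$. Hence $\Lip(p)\le\sum_kk\|p_k\|_\infty\prec1$ w.o.p., and so $\Lip(f_\lambda)\prec1$. For $\gamma=0$, exact fitting follows from the invertibility in Lemma~\ref{lem:red}. This proves Theorem~\ref{thm:lip}.\qed

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

Fix $d$ and a dataset for which $G^\Theta+\gamma I$ is invertible. By Lemma~\ref{lem:red}, this holds w.o.p.

\emph{Convergence of the kernel.} Let $\Theta_n(x,x')\defeq\nabla_\theta f_{\theta_0}(x)\cdot\nabla_\theta f_{\theta_0}(x')$. It converges pointwise to $\Theta(x\cdot x')$, almost surely \citep{yang20}. We upgrade this to convergence in $C^2$.

Consider the squared norm of an input derivative of $\nabla_\theta f_{\theta_0}$ of any fixed order, at a fixed $x$. It is a polynomial in the scalars of a tensor program whose nonlinearities have polynomially bounded derivatives of all orders. The master theorem of \citet{golikov22} states that such scalars converge in $L^q$ for every $q<\infty$. So this squared norm has bounded expectation as $n\to\infty$. The bound is uniform over $x\in\Sp$, by the rotation invariance of $W^{(1)}$.

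By the Sobolev embedding theorem, $\Theta_n$ is therefore bounded in probability in $C^3(\Sp\times\Sp)$. By the Arzel\`a--Ascoli theorem, it converges in probability in $C^2$. Let $f^{(n)}$ be the predictor defined with $\Theta_n$ in place of $\Theta$. It is a finite combination of values and first derivatives of $\Theta_n$, whose coefficients are given by the inverse Gram operator. Hence, with probability tending to one, $G^{\Theta_n}+\gamma I$ is invertible and $\|f^{(n)}-f_\lambda\|_{C^1}\le\eta/2$.

\emph{Convergence of the training.} Fix such an $n$ and $\theta_0$, and put $\upsilon=\kappa(\theta-\theta_0)$. Up to a change of time, training is gradient flow in $\upsilon$, started from $0$. As $\kappa\to\infty$, the map $\upsilon\mapsto F_\theta\in C^1(\Sp)$ converges to the linear map $\upsilon\mapsto\nabla_\theta f_{\theta_0}\cdot\upsilon$, together with two derivatives, uniformly on bounded sets. The flow of the linear model converges to $f^{(n)}$.

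Suppose that $\gamma>0$. The objective starts at $K$ and decreases, so the flow stays in the ball $\|\upsilon\|^2\le K/\gamma$. For large $\kappa$, the objective is uniformly strongly convex on this ball. So the flow converges to the minimiser, which tends to that of the linear model.

Suppose that $\gamma=0$. On any fixed ball and for large $\kappa$, the Gram operator of the derivative of $\upsilon\mapsto\Phi F_\theta$ is at least half of $G^{\Theta_n}$. So $\|\nabla_\upsilon\mathcal L\|^2\ge c'\mathcal L$ there, where $c'>0$ depends on neither $\kappa$ nor the ball. While the flow is in the ball, the loss decays exponentially, and the length of the path after time $t$ is at most $2\sqrt{\mathcal L(t)/c'}$. The flow thus never leaves a ball of radius greater than $2\sqrt{K/c'}$, and it converges at a rate independent of $\kappa$. On bounded time intervals, it tends to the linear flow as $\kappa\to\infty$. So its limit tends to the limit of the linear flow.

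In both cases, $\|F_{\theta_\infty}-f^{(n)}\|_{C^1}\le\eta/2$ for large $\kappa$.\qed

\section{Proof of Theorem~\ref{thm:gen}}
\label{app:gen}

Let $\mu_j\defeq U_je$. With overwhelming probability, $\mu_j$ has inner product at most $d^{-1/3}$ in absolute value with the centres and points of all other groups. In a Gaussian mixture, w.o.p.\ every point $z$ of the $j$-th group has $|z\cdot\mu_j-\rho|\le d^{-1/3}$, and two points of one group have inner product $\rho^2+o(1)$. So Assumption~\ref{as:cond} holds w.o.p.\ in case (b), and we may apply our earlier results conditionally on the lists $X_j$.

\emph{A comparison function.} Let $Q(t)=\sum_kQ_kt^k$ be a fixed polynomial divisible by $t^D$. Put
\[
g(x)\defeq\sum_jy_jQ(\mu_j\cdot x),\qquad B\defeq\sum_kQ_k^2/c_k.
\]
The feature map $x\mapsto(\sqrt{c_k}\,x^{\otimes k})_k$ shows that
\[
\|g\|_\Theta^2\le\sum_k\frac{Q_k^2}{c_k}\Big\|\sum_jy_j\mu_j^{\otimes k}\Big\|_F^2\le(1+o(1))KB.
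\]
On the $j$-th group, the other summands of $g$ contribute $O(Kd^{-2\ell/3})=o(1)$ to its value and gradient.

In case (a), fix $\eta>0$. Approximating $t^{-D}$ by polynomials in $C^1[\rho,1]$ gives a $Q$ with $|Q-1|\le\eta$ and $|Q'|\le\eta$ on $[\rho,1]$. Comparing $f_\lambda$ with $g$ and with $0$ gives, w.o.p.,
\[
\mathcal L(f_\lambda)\le K(2\eta^2+\gamma B+o(1)),\qquad\|f_\lambda\|_\Theta^2\le KB',\qquad B'\defeq1/\gamma.
\]

In case (b), choose $Q$ with $Q(\rho)=1$ and $Q'(\rho)=0$. Then $\|Y-\Phi g\|=o(\sqrt K)$. By Lemma~\ref{lem:red}, a correction of norm $o(\sqrt K)$ turns $g$ into an exact solution. So, w.o.p., $\mathcal L(f_\lambda)=0$ and $\|f_\lambda\|_\Theta^2\le KB'$ with $B'\defeq2B$.

In both cases, $B'$ does not depend on $m$ or $\lambda$.

\emph{Test error.} Let $\psi$ equal $1$ on $(-\infty,\frac14]$, equal $0$ on $[\frac12,\infty)$, and be linear in between. It is $4$-Lipschitz, and $\psi(yf)\le4(f-y)^2$. Given the rotations and labels, the $Km$ examples are independent. We apply symmetrisation and contraction \citep{blm13} to the ball $\|f\|_\Theta^2\le KB'$. The expected supremum of the gap between the test and training means of $\psi(yf(x))$ is at most $8\sqrt{B'\Theta(1)/m}$. Therefore,
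\[
\Pr\big(yf_\lambda(x)\le\tfrac14\big)\le8\eta^2+4\gamma B+8\sqrt{B'\Theta(1)/m}+o(1),
\]
where the probability is over everything, and $\eta=\gamma=0$ in case (b). Choose $\eta$, then $\gamma_0$, then $m_0$, so that the right side is at most $\epsilon/2$. This proves the claim for $\Err_0$.

Now let $\lambda>0$, and take $r=\frac18(\log d)^{-C}$ with $C$ from Theorem~\ref{thm:lip}. With overwhelming probability, $yf_\lambda(x)>\frac14$ implies $yf_\lambda(x')>\frac18$ for every $x'$ within distance $r$ of $x$. Increasing $C$ absorbs the factor $\frac18$.\qed

\section{Proof of Theorem~\ref{thm:std}}
\label{app:std}

We use Appendix~\ref{app:red} with $\lambda=0$, and set $\rho=1$ for generic data. Condition on the lists $X_j$. With overwhelming probability, they satisfy Assumption~\ref{as:cond}, and all their points satisfy $|z\cdot e-\rho|\le d^{-1/3}$.

Let $k$ attain the maximum in the definition of $\Lambda$. Then $k\le D$, $b_k\asymp1$ and $K\le d^{k+1/2}$. Put $\tau_*\defeq(1+K/N_k)^{-1}$, so that
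\[
\tau_*\gtrsim d^{-1/2},\qquad\Lambda^2\asymp dK\tau_*^2/N_k.
\]
Since $K\ge d^{1/s}$, the quantity $\Lambda$ grows faster than every power of $\log d$. Write $p=\sum_jy_ju_j$, where $u_j\defeq RA_j^*w_j$.

\emph{Step 1: every $u_j$ has a large component of degree $k$.} Let $\Pi$ be the projection onto $\mathcal H_k$, and put $\tau_j\defeq\tr(\Pi R_j\Pi)/N_k$. By Lemma~\ref{lem:local}, w.o.p.,
\[
\tau_*\prec\tau_j,\qquad\|R_j\Pi\|^2\le\|\Pi R_j\Pi\|\prec\tau_*.
\]
Let $\mu_j=U_je$, and let $h_j$ be the function $z\mapsto b_kP_k(\mu_j\cdot z)$. For $z\in X_j$, consider $(R_jh_j)(U_jz)$ as a function of $U_j$, with $R_j$ fixed. By Schur's lemma, its mean is $\tau_jb_kP_k(z\cdot e)$. The feature map of $\mathcal H$ is $O(1)$-Lipschitz, so this function is $O(\|R_j\Pi\|)$-Lipschitz. Its fluctuations are thus $\prec\sqrt{\tau_*/d}\lesssim d^{-1/4}\tau_*$ w.o.p.

It follows that $R_jh_j=\tau_jb_k\rho^k(1+o(1))$ uniformly on the $j$-th group. Let $S=I+A_jR_jA_j^*\asymp I$. By \eqref{eq:wood},
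\[
\ip{h_j}{u_j}=\ip{A_jR_jh_j}{S^{-1}w_j}=\tau_jb_k\rho^k\big(\ip{w_j}{S^{-1}w_j}+o(1)\big)\gtrsim\tau_j.
\]
Hence $\tau_*\prec\|\Pi u_j\|$ for all $j$, and so $\Lambda^2\prec\sum_j\|\nabla u_j\|_{L^2}^2$ w.o.p.

\emph{Step 2: the gradient at a random point.} Let $M(x)$ be the $d\times K$ matrix with columns $\nabla u_j(x)$. By \eqref{eq:energy}, the map $y\mapsto\sum_jy_ju_j$ from $\R^K$ to $\mathcal H$ has bounded norm. So $M(x)$ is bounded and $O(1)$-Lipschitz in operator norm, and $\|M(x)\|_F$ is $O(\sqrt d)$-Lipschitz.

Let $x$ be uniform and independent of the data. By concentration on $\Sp$, w.o.p.\ $\|M(x)\|_F$ is within $\log d$ of its root mean square. By Talagrand's inequality, w.o.p.\ $\|\nabla p(x)\|=\|M(x)y\|$ is within $\log d$ of $\|M(x)\|_F$. With Step~1, this gives
\begin{equation}
\label{eq:grad}
\Lambda\prec\|\nabla p(x)\|\qquad\text{w.o.p.}
\end{equation}
By Lemmas~\ref{lem:red} and \ref{lem:local}, $\Lip(f_0-p)\prec1$ w.o.p. The bound on $\Lip(f_0)$ follows.

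\emph{Step 3: adversarial examples.} Let $(x,y_j)$ be a test example from the $j$-th component. The point $x$ is uniform, and $x$, $y_j$ and $p^{\{j\}}$ are independent. Applying \eqref{eq:grad} to the other $K-1$ groups gives $\Lambda\prec\|\nabla p^{\{j\}}(x)\|$ w.o.p. By Lemmas~\ref{lem:red} and \ref{lem:local}, there is a deterministic $B\prec1$ such that $\|f_0-p^{\{j\}}\|_\infty\le B$ w.o.p.

Follow the great circle through $x$ in the direction of $\nabla p^{\{j\}}(x)$. Along it, $p^{\{j\}}$ is a trigonometric polynomial of degree at most $D$ in the angle $t$. In the variable $u=\tan(t/2)$, its product with $(1+u^2)^D$ is a polynomial of degree at most $2D$. The Markov brothers' inequality gives, for $r\le1$,
\[
\max_{\operatorname{dist}(x,x')\le r}|p^{\{j\}}(x')|\gtrsim r\,\|\nabla p^{\{j\}}(x)\|.
\]
For $r=(\log d)^C/\Lambda$ with $C$ large, the left side exceeds $B+1$ w.o.p. We can choose the maximiser $x'$ as a function of $x$ and $p^{\{j\}}$. The label $y_j$ is independent of these, so it has the sign opposite to $p^{\{j\}}(x')$ with probability $\frac12$. Hence $y_jf_0(x')<-1$ with probability at least $\frac12-o(1)$. Averaging over $j$ completes the proof.\qed

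\end{document}
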